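\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Antithetic Latin Hypercube Batches for Lower Bounds\\ in Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower bound on the optimal value of a stochastic program is commonly estimated by averaging the optimal values of $t$ sampled problems with $n$ scenarios each. Chen, Lim, Qian, Linderoth and Wright proved that, under a monotonicity condition, sliced Latin hypercube batches give a variance no larger than independent Latin hypercube batches. For nonadditive problems, however, both variances have the same leading term, of order $1/(nt)$. We construct dependent batches that remove this term for every $t\ge2$, although each batch is still exactly an ordinary Latin hypercube design. No monotonicity is assumed. The variance is $o(1/(nt))$ for every Lipschitz problem with a unique solution, and it is $O(1/(n^2t))$ up to logarithms under growth and variation conditions that cover linear problems with discrete data. For arbitrary problems and all $n$, it is at most $t/(t-1)$ times the variance under either earlier scheme. We show that neither this factor nor the power of $n$ can be improved. A variant never has larger variance than independent batches, and removes the leading term when $n$ and $t$ both grow.
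\end{abstract}

\section{Introduction}\label{sec:intro}

Sample average approximation (SAA) replaces the expectation in a stochastic program by an average over a batch of $n$ scenarios. The expected optimal value of the sampled problem is a lower bound on the true optimal value, so it can be used to certify a candidate solution \citep{Mak1999}. It is estimated by the average $L_{n,t}$ of the optimal values from $t$ batches. Each batch costs one optimization, and the variance of $L_{n,t}$ determines how many are needed.

Most work on this variance concerns the distribution of a single batch. Latin hypercube sampling \citep{McKay1979} removes the main effects of the random variables. Its use in SAA, along with antithetic variates and randomized quasi-Monte Carlo, is studied by \citet{Linderoth2006}, \citet{Mello2008}, \citet{Stockbridge2016} and \citet{Park2020}. Scrambled nets also remove interactions \citep{Owen1997}, but changing the distribution of a batch changes the lower bound being estimated. For a given independent data set, \citet{Lam2018} improve on batching by bagging.

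\citet{Chen2014} asked what can be gained from dependence \emph{between} batches when each batch remains an ordinary Latin hypercube design. They compared independent Latin hypercube (ILH) batches with the sliced Latin hypercube (SLH) batches of \citet{Qian2012}. Their Theorem~3.3 states that
\begin{equation}\label{eq:old}
\var(L_{n,t}^{SLH})\le\var(L_{n,t}^{ILH})
\end{equation}
if the sampled optimal value is monotonic. Their Theorem~3.8 shows, for discrete linear problems with a unique solution, that the two sides have the same term of order $1/(nt)$. This term comes from the interactions in the cost at the optimal solution. Sliced orthogonal arrays \citep{Chen2014,Hwang2016} remove its bivariate part as $t\to\infty$. Later work controls the correlations between columns of a sliced design \citep{Chen2018} and gives refined variance formulas for designs based on orthogonal arrays \citep{He2026}, where interactions beyond the strength of the array remain. We know of no earlier scheme with ordinary Latin hypercube batches that removes the whole term with a bounded number of batches.

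We introduce \emph{antithetic sliced Latin hypercube} (ASLH) sampling, which has SLH as a degenerate case, and prove the following without any monotonicity assumption.
\begin{itemize}
\item For all $n,t\ge2$ and every problem with finite variance,
\[
\var(L_{n,t}^{ASLH})\le\frac{t}{t-1}\min\left\{\var(L_{n,t}^{SLH}),\var(L_{n,t}^{ILH})\right\}
\]
(Theorem~\ref{thm:finite}). Relative to ILH, at most one batch is ever lost.
\item For Lipschitz problems with a unique solution, $nt\var(L_{n,t}^{ASLH})\to0$ as $n\to\infty$, uniformly in $t\ge2$. This is our main result (Theorem~\ref{thm:main}), which also gives a bound for finite $n$. In the discrete setting of \citet{Chen2014}, the order $n^{-1}t^{-1}$ improves to $n^{-2}t^{-1}\log^3n$ (Corollary~\ref{cor:discrete}).
\item The power $n^{-2}$ is optimal. For fixed $t$, every scheme that removes the leading term must accept the factor $t/(t-1)$, even on monotonic problems (Proposition~\ref{prop:rate} and Theorem~\ref{thm:sharp}).
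\item A stratified variant satisfies the analogue of \eqref{eq:old} with no extra factor for every problem, and it removes the leading term as $n,t\to\infty$ (Theorem~\ref{thm:strat}).
\end{itemize}

Several ingredients come from earlier work. Gaussian vectors with sum zero are a standard antithetic device; see \citet{Craiu2005}. \citet{Wu2019} make the mean and variance of two whole Gaussian samples antithetic. Gaussian coupling by repeated halving goes back to \citet{KMT1975}. Our use of a martingale embedding, and of square roots of its covariances, follows \citet{Eldan2020}, who treat sums of independent vectors. Halving guided by kernel or dyadic features is used in discrepancy theory \citep{Dwivedi2021,Smirnov2026}, where it is meant to change the distribution of the sample. Here that distribution must be kept exactly.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:aslh} gives the construction (\S~\ref{sub:con}), the finite-sample comparison (\S~\ref{sub:finite}), the cancellation of interactions (\S~\ref{sub:cancel}), and the consequences for stochastic programs (\S~\ref{sub:unique} and \S~\ref{sub:discrete}). Section~\ref{sec:limits} contains the lower bounds, the stratified variant, and remarks on implementation. Section~\ref{sec:end} lists open questions.

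\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic Programs and Lower Bound Estimators}

Let $X\subset\R^p$ be compact and let $\xi=(\xi^1,\dots,\xi^m)$ be uniform on $(0,1]^m$. Independent variables with other distributions are handled through their quantile functions. The problem is
\begin{equation}\label{eq:sp}
v^*=\min_{x\in X}g(x),\qquad g(x)=\E[G(x,\xi)].
\end{equation}
A batch is an $n\times m$ matrix $D$ with rows $\xi_1,\dots,\xi_n$. Write $P_Df=n^{-1}\sum_if(\xi_i)$ and $Pf=\E f(\xi)$. Given batches $D_1,\dots,D_t$, put
\[
v_n(D)=\min_{x\in X}P_DG(x,\cdot),\qquad L_{n,t}=\frac1t\sum_{r=1}^tv_n(D_r).
\]
Throughout, $n,t\ge2$, $Z_n=\{1,\dots,n\}$ and
\[
\lambda=1+\lceil\log_2n\rceil\ge2 .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\sd$ for the standard deviation. The letter $C$ denotes absolute constants.

\subsection{Latin Hypercube Sampling}

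An \emph{ordinary Latin hypercube} is an $n\times m$ array $B=(b_{ik})$ whose columns are independent uniform permutations of $Z_n$. Let $\Delta=(\delta_{\ell k})$ be an $n\times m$ array of independent $U[0,1)$ \emph{offsets}, independent of $B$. The batch with entries
\begin{equation}\label{eq:lhd}
\xi_{ik}=(b_{ik}-\delta_{b_{ik},k})/n
\end{equation}
is an \emph{ordinary Latin hypercube design}. From now on $D$ has this distribution.

Under ILH the $t$ batches are independent. Under SLH the arrays $B_1,\dots,B_t$ are independent of each other and of the offsets, and
\begin{equation}\label{eq:slh}
\delta_{r,\ell k}=(\pi_{\ell k}(r)-1+U_{r,\ell k})/t,
\end{equation}
where the $\pi_{\ell k}$ are uniform permutations of $Z_t$, the $U_{r,\ell k}$ are $U[0,1)$, and all are independent. \citet{Chen2014} call $v_n$ \emph{monotonic} if, for fixed $B$, it is monotone in each offset, in a direction that does not depend on $B$.

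We shall need the tail bound
\begin{equation}\label{eq:tail}
\Pr(|P_Df-Pf|>y)\le2\exp\left(-\frac{ny^2}{36m\sup|f|^2}\right),\qquad y>0.
\end{equation}
To obtain it, write each column as a product of the transpositions $(i\ j_i)$, $i=2,\dots,n$, with independent $j_i$ uniform on $Z_i$. Changing one $j_i$ or one offset changes at most three rows of $D$. There are at most $2nm$ such variables, so \eqref{eq:tail} follows from the bounded differences inequality \citep{McDiarmid1989}.

\subsection{Interactions and Variation}

For $f\in L^2$, the variance due to all interactions in its functional ANOVA decomposition is
\[
\sigma^2(f)=\var f(\xi)-\sum_{k=1}^m\var\E[f(\xi)\mid\xi^k].
\]
It is zero exactly when $f$ is additive. \citet{Stein1987} and \citet{Owen1997} proved, respectively, that
\begin{equation}\label{eq:known}
n\var(P_Df)\to\sigma^2(f),\qquad \var(P_Df)\le\frac{\var f(\xi)}{n-1}.
\end{equation}
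For bounded $f$, $\sqrt n(P_Df-Pf)$ converges in distribution to $N(0,\sigma^2(f))$ \citep{Owen1992}.

For $b\in Z_n^m$, let $\bar f(b)$ be the average of $f$ over the cell $\prod_k((b_k-1)/n,b_k/n]$. We also regard $\bar f$ as a function on the cube that is constant on cells. Let $\omega(f)$ be the supremum of the total variation of $f$ along lines parallel to a coordinate axis.

\begin{definition}
A function $f$ has \emph{order $\nu$ and variation $V$} if
\[
f(\xi)=c+\sum_{u\subseteq Z_m,\ 1\le|u|\le\nu}\ \int\prod_{k\in u}\one\{\xi^k\le a_k\}\,d\chi_u(a),
\]
where $c$ is a constant and the $\chi_u$ are signed measures whose total variations sum to at most $V$.
\end{definition}

Such a function has $\omega(f)\le V$. Functions with continuous mixed partial derivatives on $[0,1]^m$ have order $m$ and finite variation, by the fundamental theorem of calculus. So do \emph{step functions}, by which we mean finite linear combinations of indicators of boxes $\prod_k(a_k,a_k']$.

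\section{Antithetic Sliced Latin Hypercube Sampling}\label{sec:aslh}

SLH couples the offsets, whereas the leading variance term comes from the arrays $B_r$. We generate each $B_r$ from a Gaussian vector $W_r$, in such a way that sample averages are nearly linear in $W_r$. The linear parts cancel when $W_1+\dots+W_t=0$.

\subsection{Construction}\label{sub:con}

We first describe a \emph{halving procedure} that generates one array, column by column. When work on a column begins, every row is assigned the interval $Z_n$. At the start of each round, the assigned intervals partition $Z_n$, and each interval $I$ is assigned to $|I|$ rows. For every $I$ with $|I|\ge2$, let $I^-$ and $I^+$ consist of its lowest and highest $\lfloor|I|/2\rfloor$ elements, and do the following.
\begin{enumerate}
\item[(a)] Put the rows assigned to $I$ in a uniformly random order, using a fresh permutation. If $|I|$ is odd, assign the middle element of $I$ to the last row. Group the other rows into consecutive pairs.
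\item[(b)] Give each pair $j$ a sign $\varepsilon_j$. If $\varepsilon_j=1$, assign $I^-$ to its first row and $I^+$ to its second. If $\varepsilon_j=-1$, do the reverse.
\end{enumerate}
A column is complete after $\lfloor\log_2n\rfloor$ rounds, so there are at most $m\lambda$ rounds in all. In a given round, the number $h\le n/2$ of pairs and the interval $I_j$ of the $j$th pair are deterministic. With independent fair signs every split is uniform, and the result is an ordinary Latin hypercube.

The signs will depend on a \emph{feature map} $\Psi:Z_n^m\to\R^d$ with $|\Psi|\le1$, to be chosen in \S~\ref{sub:cancel}. Suppose that column $k$ is being generated. For a function $\phi$ on $Z_n^m$, a point $z\in Z_n^{k-1}$ and a set $I\subseteq Z_n$, let $\phi(z,I)$ be the average of $\phi$ over $\{z\}\times I\times Z_n^{m-k}$. Let $z_j$ and $z_j'$ be the first $k-1$ entries of the two rows of pair $j$, and set
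\begin{equation}\label{eq:beta}
\beta_j=\tfrac12\left[\Psi(z_j,I_j^-)+\Psi(z_j',I_j^+)-\Psi(z_j,I_j^+)-\Psi(z_j',I_j^-)\right].
\end{equation}
Then $|\beta_j|\le2$. The scheme is given in Algorithm~\ref{alg}, where $\dagger$ denotes the pseudoinverse.

\begin{algorithm}[ht]
\caption{Generating an Antithetic Sliced Latin Hypercube Design}\label{alg}
\begin{itemize}
\item[] \textbf{Step 1.} Generate the offsets $\Delta_1,\dots,\Delta_t$ by \eqref{eq:slh}.
\item[] \textbf{Step 2.} For each round $a$ and each $s=1,\dots,n^2$, draw fresh independent standard normal vectors $N_1,\dots,N_t\in\R^d$, with average $\bar N$. Set $W_{r,a,s}=\sqrt{t/(t-1)}\,(N_r-\bar N)$.
\item[] \textbf{Step 3.} Generate each $B_r$ by the halving procedure, with its own independent orderings. In round $a$, compute $\beta_1,\dots,\beta_h$ from \eqref{eq:beta} and put $y_0=0\in\R^h$. For $s=1,\dots,n^2$, with $q=n^2-s+1$, set
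\begin{gather*}
c_{sj}=\sqrt{2/(\pi q)}\,\exp\left(-y_{s-1,j}^2/(2q)\right),\qquad \Gamma_s=[\,c_{s1}\beta_1\ \cdots\ c_{sh}\beta_h\,],\\
A_s=\Gamma_s\Gamma_s^T,\qquad O_s=(A_s^{1/2})^\dagger\Gamma_s,\\
\gamma_s=O_s^TW_{r,a,s}+(\mathrm{Id}-O_s^TO_s)W_s',\qquad y_s=y_{s-1}+\gamma_s,
\end{gather*}
where $W_s'\in\R^h$ is a fresh standard normal vector. Use the signs $\varepsilon_j=\sign(y_{n^2,j})$.
\item[] \textbf{Step 4.} Form $D_r$ from $B_r$ and $\Delta_r$ by \eqref{eq:lhd}.
\end{itemize}
\end{algorithm}

Let $W_r$ be the concatenation of all the $W_{r,a,s}$. It is a standard normal vector, and $\sum_rW_r=0$.

\begin{proposition}\label{prop:law}
For every feature map, the following are true.
\begin{enumerate}
\item[(i)] Within a batch, the vectors $\gamma_s$ of all rounds are independent, standard normal, and independent of the orderings. Moreover, $\Gamma_s\gamma_s=A_s^{1/2}W_{r,a,s}$.
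\item[(ii)] Each $D_r$ is an ordinary Latin hypercube design. Hence $\E L_{n,t}^{ASLH}=\E L_{n,t}^{SLH}=\E L_{n,t}^{ILH}$.
\item[(iii)] Each column of the combined design has exactly one entry in each of the $nt$ equal subintervals of $(0,1]$.
\item[(iv)] If $\Psi\equiv0$, or if $W_1,\dots,W_t$ are replaced by independent standard normal vectors, the scheme is SLH.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_s=Q_1\Sigma Q_2^T$ be a singular value decomposition retaining only the positive singular values. Then $A_s^{1/2}=Q_1\Sigma Q_1^T$ and $O_s=Q_1Q_2^T$. Thus $O_s^TO_s$ is an orthogonal projection, $\Gamma_sO_s^T=A_s^{1/2}$, and $\Gamma_s(\mathrm{Id}-O_s^TO_s)=0$. This gives the identity in (i). Given all the orderings and all the earlier Gaussian inputs, $O_s$ is fixed and $\gamma_s$ is standard normal, which proves the rest of (i). The signs of a batch are therefore independent, fair, and independent of its orderings, and (ii) follows. Part (iii) follows from \eqref{eq:slh}. In either case of (iv), the arrays $B_r$ are independent.
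\end{proof}

\subsection{Finite-Sample Comparison}\label{sub:finite}

The next result uses no property of $v_n$ except square integrability. Its proof is an eigenvalue argument of the kind that gives Owen's inequality in \eqref{eq:known}.

\begin{theorem}\label{thm:finite}
Let $v_n$ be any function with $\E[v_n(D)^2]<\infty$. For every feature map and all $n,t\ge2$,
\begin{equation}\label{eq:finite}
\var(L_{n,t}^{ASLH})\le\frac t{t-1}\min\left\{\var(L_{n,t}^{SLH}),\var(L_{n,t}^{ILH})\right\}.
\end{equation}
Furthermore, for every deterministic vector $\alpha$,
\begin{equation}\label{eq:linear}
\var(L_{n,t}^{ASLH})\le\frac1{t-1}\var\left[v_n(D_1)-\langle\alpha,W_1\rangle\right].
\end{equation}
\end{theorem}

\begin{proof}
Put $\rho=-1/(t-1)$. Every batch is the same function of its inputs. These are the coordinates of $W_r$, the entries of $\Delta_r$, and the private variables (the orderings and the vectors $W_s'$). For any one input, let $(Y_1,\dots,Y_t)$ be its values in the $t$ batches. Different inputs give independent tuples. Each input has an orthonormal basis $e_0=1,e_1,\dots$ of its $L^2$ space such that $\E[e_i(Y_r)e_j(Y_{r'})]=\tau_i\one\{i=j\}$ for $r\ne r'$:
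\begin{itemize}
\item For a coordinate of $W_r$, the correlation between batches is $\rho$, and the Hermite polynomials have $\tau_i=\rho^i$.
\item For an offset, centered functions that are constant on the $t$ equal subintervals of $[0,1)$ have $\tau_i=\rho$. Functions with mean zero on every subinterval have $\tau_i=0$.
\item For a private variable, $\tau_i=0$ for $i\ge1$.
\end{itemize}
Expand a square integrable function $F$ of the inputs in the product basis, with coefficients $\hat F_e$. Let $F_r$ be its value in batch $r$. Then
\begin{equation}\label{eq:spectral}
\var\Big(\frac1t\sum_rF_r\Big)=\frac1t\sum_{e\ne1}\left[1+(t-1)\tau_e\right]\hat F_e^2 ,
\end{equation}
where each $\tau_e$ is zero or a positive integer power of $\rho$. Hence $\tau_e\le\rho^2$, every bracket is at most $t/(t-1)$, and \eqref{eq:spectral} is at most $\var(F)/(t-1)$. Taking $F=v_n(D)-\langle\alpha,W\rangle$ and using $\sum_rW_r=0$ gives \eqref{eq:linear}. The case $\alpha=0$ is the comparison with ILH.

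Now take $F=v_n(D)$. By Proposition~\ref{prop:law}(iv), the variance under SLH is obtained from \eqref{eq:spectral} by replacing the bracket with $1$ whenever $e$ depends on $W$. The other brackets are unchanged and nonnegative. This gives the comparison with SLH.
\end{proof}

\subsection{Cancellation of Interactions}\label{sub:cancel}

To use \eqref{eq:linear}, we show that the matrices $A_s^{1/2}$ are close to deterministic. The first lemma controls the dependence between the pairs of a round.

\begin{lemma}\label{lm:pairs}
Let $z_1,z_1',\dots,z_h,z_h'$ be the first $2h$ rows of an ordinary Latin hypercube with $n$ rows and any number of columns. Let $y_1,\dots,y_h$ be independent of each other and of these rows. If $Y_j=\phi_j(z_j,z_j',y_j)$ are square integrable random vectors, then
\[
\E\Big|\sum_j(Y_j-\E Y_j)\Big|^2\le2\sum_j\E|Y_j|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the $Y_j$ are centered scalars and that $h\ge2$, so $n\ge4$. Consider functions of an ordered pair of distinct elements of $Z_n$. Let $K$ be the self-adjoint operator that averages over all pairs disjoint from a given pair. It annihilates antisymmetric functions. On symmetric functions it is the normalized adjacency operator of the Kneser graph on two-element sets. Its eigenvalues there, on the complement of the constants, are $-2/(n-2)$ and $2/((n-2)(n-3))$ \citep[Section~9.4]{Godsil2001}. Thus $K$ has norm at most $2/(n-2)\le1$ on centered functions, and so does every tensor power of $K$.

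Averaging $\phi_j$ over $y_j$ does not increase its norm. As the columns are independent, we get $|\E Y_iY_j|\le2(n-2)^{-1}\|Y_i\|_2\|Y_j\|_2$ for $i\ne j$. The claim follows because $1+2(h-1)/(n-2)\le2$.
\end{proof}

The second lemma plays the role of the trace inequality for square roots in \citet{Eldan2020}. We need a bound in each direction, free of the dimension $d$.

\begin{lemma}\label{lm:root}
Let $A$ be a bounded random positive semidefinite matrix with mean $\bar A$. Let $\kappa>0$ and let $J\ge1$ be an integer. Suppose that the eigenvalues of $\bar A$ are at most $4^{J-1}\kappa$ and that $\E|(A-\bar A)\theta|^2\le\kappa\,\theta^T\bar A\theta$ for all $\theta$. Then, for all $\theta$,
\[
\E|(A^{1/2}-\bar A^{1/2})\theta|^2\le4\kappa J|\theta|^2 .
\]
\end{lemma}

\begin{proof}
Put $Y=A^{1/2}-\bar A^{1/2}$. Let $H_0$ be the spectral subspace of $\bar A$ for $[0,\kappa]$, and let $H_i$ be the one for $(4^{i-1}\kappa,4^i\kappa]$, $1\le i<J$. Define
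\[
\eta_i=\sup\{\|Y\theta\|_2:\theta\in H_i,\ |\theta|\le1\}<\infty .
\]
Since $\|A^{1/2}\theta\|_2=|\bar A^{1/2}\theta|$, we have $\eta_0\le2\sqrt\kappa$. For $i\ge1$, put $w=2^i\sqrt\kappa$. The identity $A^{1/2}Y+Y\bar A^{1/2}=A-\bar A$ gives
\[
(A^{1/2}+w\,\mathrm{Id})Y\theta=(A-\bar A)\theta+Y(w\,\mathrm{Id}-\bar A^{1/2})\theta .
\]
Let $\theta\in H_i$ with $|\theta|\le1$. The left side has length at least $w|Y\theta|$. The first term on the right has $L^2$ norm at most $w\sqrt\kappa$. The deterministic vector $(w\,\mathrm{Id}-\bar A^{1/2})\theta$ lies in $H_i$ and has length at most $w/2$. Hence $w\eta_i\le w\sqrt\kappa+w\eta_i/2$, that is, $\eta_i\le2\sqrt\kappa$. For general $\theta$, sum over its $J$ orthogonal components and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lm:linear}
Suppose that $\omega(f)<\infty$ and $\bar f=\langle\theta,\Psi\rangle$ on $Z_n^m$. There is a deterministic vector $\alpha$ such that
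\[
\left\|n(P_{D_1}f-Pf)-\langle\alpha,W_1\rangle\right\|_2\le\sqrt m\,\lambda^{3/2}\left(9|\theta|+\omega(f)\right).
\]
\end{lemma}

\begin{proof}
We omit the batch index and write $\omega=\omega(f)$. During the halving procedure, follow the sum over all rows of $\bar f(z,I)$, where $z$ holds the completed entries of the row and $I$ is its assigned set. This sum starts at $nPf$, ends at $nP_D\bar f$, and does not change when a new column is begun. Between steps (a) and (b), regard every paired row as assigned to $I^-\cup I^+$. Let $T_a$ be the change of the sum in step (a) of round $a$. By \eqref{eq:beta}, the change in step (b) is $\sum_j\varepsilon_j\langle\theta,\beta_j\rangle$. Therefore
\begin{equation}\label{eq:decomp}
n(P_Df-Pf)=nP_D(f-\bar f)+\sum_aT_a+\sum_a\sum_j\varepsilon_j\langle\theta,\beta_j\rangle ,
\end{equation}
where the dependence of $\varepsilon_j$ and $\beta_j$ on $a$ is suppressed.

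In a round for column $k$, the indices of the rows occupying the various positions depend only on the orderings and signs for column $k$. By Proposition~\ref{prop:law}(i), they are independent of the first $k-1$ columns. The rows of those columns are exchangeable. So the vectors $z$ found in distinct positions are distributed as distinct rows of an ordinary $n\times(k-1)$ Latin hypercube. We use this fact in the second and fourth of the following estimates.

\emph{Offsets.} Given $B$, the scenarios are independent and uniform in their cells. Hence $\|nP_D(f-\bar f)\|_2^2=n\|f-\bar f\|_2^2$. Let $\Pi_k$ average over the $n$ subintervals of coordinate $k$. These are commuting orthogonal projections whose product maps $f$ to $\bar f$. The variance of a function on an interval is at most a quarter of its squared oscillation, so
\[
\|f-\bar f\|_2^2\le\sum_k\|f-\Pi_kf\|_2^2\le m\omega^2/(4n).
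\]
The first term of \eqref{eq:decomp} thus has norm at most $\sqrt m\,\omega/2$.

\emph{Orderings.} Only intervals of odd length at least $3$ contribute to $T_a$. For such an $I$, with middle element $b$, let $e_I(z)=\bar f(z,\{b\})-\bar f(z,I^-\cup I^+)$. The contribution of $I$ is the value of $e_I$ at its last row minus the average of $e_I$ over its rows. Given the previous rounds, these contributions are independent and centered. Hence $\E T_a^2\le\E\sum_Ie_I(z)^2$, with $z$ uniform on $Z_n^{k-1}$. For fixed $z$, the sequence $b\mapsto\bar f(z,\{b\})$ is an average of sequences of total variation at most $\omega$. The intervals are disjoint, so $\sum_I|e_I(z)|\le\omega$. Since the $T_a$ are martingale differences, $\|\sum_aT_a\|_2\le\sqrt{m\lambda}\,\omega$.

\emph{Signs.} Fix a round and put $S=n^2$. If $N$ is the sum of the $q=S-s+1$ variables $\gamma_{sj},\dots,\gamma_{Sj}$, then for real $y$,
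\[
\E[\gamma_{sj}\sign(y+N)]=q^{-1}\E[N\sign(y+N)]=\sqrt{2/(\pi q)}\,e^{-y^2/(2q)} .
\]
Thus $c_{sj}=\E[\varepsilon_j\gamma_{sj}\mid\gamma_{1j},\dots,\gamma_{s-1,j}]$. Since $y_{s-1,j}$ is $N(0,S-q)$, we have $\E c_{sj}^2=(2/\pi)(q(2S-q))^{-1/2}$. This is a decreasing function of $q\in(0,S]$ with integral $1$. So the residual $\varepsilon_j'=\varepsilon_j-\sum_sc_{sj}\gamma_{sj}$ satisfies
\[
\E(\varepsilon_j')^2=1-\sum_s\E c_{sj}^2\le\frac2\pi\int_0^1\frac{dq}{\sqrt{qS}}\le\frac2n .
\]
Given everything up to and including step (a) of the round, the residuals are independent and centered, with this variance. Hence $\sum_j\varepsilon_j'\langle\theta,\beta_j\rangle$ has second moment at most $(n/2)(2/n)\,4|\theta|^2=4|\theta|^2$. These sums are martingale differences over the rounds, so their total has norm at most $2\sqrt{m\lambda}\,|\theta|$.

\emph{Covariances.} By Proposition~\ref{prop:law}(i), what remains of round $a$ is
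\[
\sum_s\langle\theta,\Gamma_s\gamma_s\rangle=\sum_s\langle A_s^{1/2}\theta,W_{a,s}\rangle .
\]
Put $\bar A_s=\E A_s$ and let the block of $\alpha$ with index $(a,s)$ be $\bar A_s^{1/2}\theta$. For any vector $\theta'$ we have $A_s\theta'=\sum_jc_{sj}^2\langle\beta_j,\theta'\rangle\beta_j$. The $j$th term is a function of $(z_j,z_j',y_{s-1,j})$, and the $y_{s-1,j}$ are independent of each other and of the rows. Since $c_{sj}^2|\beta_j|^2\le4/q$, Lemma~\ref{lm:pairs} gives
\[
\E|(A_s-\bar A_s)\theta'|^2\le\frac8q\,\theta'^T\bar A_s\theta' .
\]
The eigenvalues of $\bar A_s$ are at most $2n/q$. So Lemma~\ref{lm:root} applies with $\kappa=8/q$ and $J=\lambda$. The errors $\langle(A_s^{1/2}-\bar A_s^{1/2})\theta,W_{a,s}\rangle$ are martingale differences in $(a,s)$. Their sum has second moment at most
\[
m\lambda\sum_{q=1}^{n^2}\frac{32\lambda|\theta|^2}{q}\le64m\lambda^3|\theta|^2 .
\]
Adding the four norms and using $\lambda\ge2$ completes the proof.
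\end{proof}

We now choose a feature map that does not depend on the problem. For $b\in Z_n$, let $\psi(b)$ be the unit vector with coordinates $\lambda^{-1/2}\one\{\lceil b/2^j\rceil=i\}$, indexed by $0\le j<\lambda$ and $i\in Z_n$. The \emph{dyadic feature map} is
\begin{equation}\label{eq:dyadic}
\Psi(b)=(1+1/m)^{-m/2}\bigotimes_{k=1}^m\left(1,\ m^{-1/2}\psi(b_k)\right),\qquad b\in Z_n^m .
\end{equation}
It satisfies $|\Psi|=1$.

\begin{theorem}\label{thm:oracle}
Let $v_n$ be any function with $\E[v_n(D)^2]<\infty$, and let $f$ be as in Lemma~\ref{lm:linear}. Then
\begin{equation}\label{eq:oracle}
\var(L_{n,t}^{ASLH})\le\frac1{t-1}\left(\sd[v_n(D)-P_Df]+\frac{K_f}{n}\right)^2,
\end{equation}
where $K_f=\sqrt m\,\lambda^{3/2}(9|\theta|+\omega(f))$. With the dyadic feature map, \eqref{eq:oracle} holds for every $f$ of order $\nu$ and variation $V$, with
\[
K_f=16\,V\,m^{(\nu+1)/2}\lambda^{\nu+3/2}.
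\]
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lm:linear} and \eqref{eq:linear}, applied with $\alpha/n$. For the second, we may drop the constant term of $f$. Binary expansion writes any initial segment of $Z_n$ as a disjoint union of at most $\lambda$ dyadic blocks. Its indicator is therefore $\langle\theta,\psi\rangle$ with $|\theta|\le\lambda$. The cell averages of $\one\{\xi^k\le a_k\}$ form a convex combination of two such indicators, so they obey the same bound. Taking tensor products represents the cell averages of $\prod_{k\in u}\one\{\xi^k\le a_k\}$ as $\langle\theta,\Psi\rangle$ with $|\theta|\le\sqrt e\,(\sqrt m\,\lambda)^{|u|}$. Integration against the $\chi_u$ represents $\bar f$ with $|\theta|\le\sqrt e\,V(\sqrt m\,\lambda)^\nu$. Finally, $\omega(f)\le V$ and $9\sqrt e+1<16$.
\end{proof}

\subsection{Programs with a Unique Solution}\label{sub:unique}

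\begin{assumption}\label{as:lip}
There is a constant $\Lambda>0$ with $|G(x,\xi)-G(x',\xi)|\le\Lambda|x-x'|$ for all $x,x'\in X$ and all $\xi$. Problem \eqref{eq:sp} has a unique solution $x^*$, and $f^*=G(x^*,\cdot)$ is square integrable.
\end{assumption}

\begin{assumption}\label{as:growth}
There is a constant $\mu>0$ with $g(x)\ge v^*+\mu|x-x^*|^2$ for all $x\in X$.
\end{assumption}

Neither assumption requires convexity. The next lemma is a mean square form of the usual first-order expansion of the SAA value; compare \citet{Mello2008}. It is proved by standard chaining and peeling.

\begin{lemma}\label{lm:remainder}
Let $R_n=P_Df^*-v_n(D)$. Under Assumption~\ref{as:lip}, $\|R_n\|_2=o(n^{-1/2})$. If Assumption~\ref{as:growth} also holds, then $\|R_n\|_2\le C\Lambda^2mp/(\mu n)$.
\end{lemma}

\begin{proof}
Let $Y(x)=(P_D-P)(f^*-G(x,\cdot))$. Then
\[
0\le R_n=\sup_{x\in X}\left[Y(x)-(g(x)-v^*)\right].
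\]
By \eqref{eq:tail}, $Y(x)-Y(x')$ has subgaussian norm at most $C\Lambda\sqrt{m/n}\,|x-x'|$, and $Y(x^*)=0$. Let $M(\varrho)$ be the supremum of $|Y(x)|$ over $x\in X$ with $|x-x^*|\le\varrho$. The tail form of Dudley's inequality \citep[Theorem~8.1.6]{Vershynin2018}, with the covering numbers of a ball in $\R^p$, gives
\[
\|M(\varrho)\|_6\le\eta\varrho,\qquad\eta=C\Lambda\sqrt{mp/n}.
\]
We use the inequality $(a-b)_+\le a^3/b^2$ for $a\ge0$ and $b>0$.

Fix $\varrho>0$. By compactness and uniqueness, there is $c>0$ such that $g(x)-v^*\ge c$ whenever $|x-x^*|\ge\varrho$. Hence $R_n\le M(\varrho)+M(\operatorname{diam}X)^3/c^2$, and $\|R_n\|_2\le\eta\varrho+O(n^{-3/2})$. As $\varrho$ is arbitrary, the first claim follows.

Under Assumption~\ref{as:growth}, put $\varrho_j=2^j\eta/\mu$. On the shell $\varrho_{j-1}<|x-x^*|\le\varrho_j$ we have $g(x)-v^*\ge\mu\varrho_j^2/4$. Therefore
\[
\|R_n\|_2\le\eta\varrho_0+\sum_{j\ge1}\frac{(\eta\varrho_j)^3}{(\mu\varrho_j^2/4)^2}=\frac{17\eta^2}{\mu}.\qedhere
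\]
\end{proof}

We can now prove the main result. The limits for ILH and SLH extend Theorem~3.8(i) and (ii) of \citet{Chen2014} and are included for comparison.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:lip} holds, and use the dyadic feature map.
\begin{enumerate}
\item[(i)] As $n\to\infty$, uniformly in $t\ge2$,
\[
nt\var(L_{n,t}^{ILH})\to\sigma^2(f^*),\qquad nt\var(L_{n,t}^{SLH})\to\sigma^2(f^*),\qquad nt\var(L_{n,t}^{ASLH})\to0 .
\]
\item[(ii)] If Assumption~\ref{as:growth} holds and $f^*$ has order $\nu$ and variation $V$, then for all $n,t\ge2$,
\[
\var(L_{n,t}^{ASLH})\le\frac{C}{n^2t}\left(V^2m^{\nu+1}\lambda^{2\nu+3}+\frac{\Lambda^4m^2p^2}{\mu^2}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $v_n(D)=P_D\bar f^*+R_n'(D)$. Since $\|f^*-\bar f^*\|_2\to0$, Lemma~\ref{lm:remainder} and \eqref{eq:known} give $n\var R_n'(D)\to0$ and $n\var(P_D\bar f^*)\to\sigma^2(f^*)$. The variables $P_{D_r}\bar f^*$ depend only on the $B_r$, so they are independent under both ILH and SLH. The average of the $R_n'(D_r)$ has variance at most $\var R_n'(D)/(t-1)$ under both schemes; for SLH this is Theorem~\ref{thm:finite} with $\Psi\equiv0$. The triangle inequality gives the first two limits.

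For the third, let $f$ be any step function. Theorem~\ref{thm:oracle} and \eqref{eq:known} yield
\[
\sup_{t\ge2}\sqrt{nt}\,\sd(L_{n,t}^{ASLH})\le\sqrt{2n}\left(\|R_n\|_2+\frac{\|f^*-f\|_2}{\sqrt{n-1}}+\frac{K_f}{n}\right).
\]
Here $K_f$ grows as a power of $\log n$, so the right side tends to $\sqrt2\,\|f^*-f\|_2$. Step functions are dense in $L^2$, and the limit follows.

(ii) Apply Theorem~\ref{thm:oracle} with $f=f^*$ and use Lemma~\ref{lm:remainder}.
\end{proof}

Thus, whenever $f^*$ is not additive, the ratio of the two sides of \eqref{eq:old} tends to $1$, while the ratio of the ASLH variance to either side tends to $0$.

\subsection{Discrete Random Variables}\label{sub:discrete}

Suppose that the random data have independent components with finite supports. The quantile transformation divides $(0,1]^m$ into finitely many boxes $Q_1,\dots,Q_d$, one for each scenario. Define the \emph{scenario feature map} by letting the $i$th coordinate of $\Psi(b)$ be the fraction of cell $b$ that lies in $Q_i$. Then $|\Psi|\le1$. This map depends on the distribution of the data but not on the costs.

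\begin{corollary}\label{cor:discrete}
In this setting, suppose that $X$ is a polytope, that $G(\cdot,\xi)$ is convex and piecewise linear for every $\xi$, and that \eqref{eq:sp} has a unique solution. With the scenario feature map, there is a constant $c$, depending only on the problem, such that
\[
\var(L_{n,t}^{ASLH})\le c\,\frac{\log^3n}{n^2t}\qquad\text{for all }n,t\ge2 .
\]
With the dyadic feature map, the same holds with $\log^{2m+3}n$ in place of $\log^3n$.
\end{corollary}

\begin{proof}
Assumption~\ref{as:lip} holds because there are finitely many scenarios. The function $g$ is convex and piecewise linear. Its directional derivative at $x^*$ is continuous and positive on the unit vectors of the closed cone of feasible directions. So $g(x)-v^*$ is at least a positive multiple of $|x-x^*|$, and Assumption~\ref{as:growth} follows since $X$ is bounded. As $f^*$ is a step function, Theorem~\ref{thm:main}(ii) gives the second claim. For the first, let $\theta$ list the values of $f^*$ on $Q_1,\dots,Q_d$. Then $\bar f^*=\langle\theta,\Psi\rangle$, and neither $\theta$ nor $\omega(f^*)$ depends on $n$. Apply Theorem~\ref{thm:oracle} and Lemma~\ref{lm:remainder}.
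\end{proof}

\begin{example}
Let $X$ be a single point, let $G=\one\{\xi^1\le1/2,\ \xi^2\le1/2\}$, and let $n$ be even. Then $v_n$ is monotonic, and $nv_n(D)$ is a hypergeometric variable determined by $B$. Both sides of \eqref{eq:old} equal $1/(16(n-1)t)$. Under ASLH the variance is $O(n^{-2}t^{-1}\log^3n)$.
\end{example}

\section{Limits of Between-Batch Dependence}\label{sec:limits}

In this section a \emph{scheme} specifies, for each $n$ and $t$, a joint distribution of $t$ ordinary Latin hypercube designs that does not depend on $G$. Examples are ILH, SLH, and ASLH with the dyadic feature map.

\subsection{Lower Bounds on the Variance}

\begin{proposition}\label{prop:rate}
Let $G(x,\xi)=\one\{\xi^1\le a\}$ with $a\in(0,1)$ irrational. For every scheme and every fixed $t$, we have $\limsup_{n\to\infty}n^2\var(L_{n,t})\ge1/(4t^2)$.
\end{proposition}

\begin{proof}
The variable $ntL_{n,t}$ is an integer with mean $nta$. Its variance is at least the squared distance from $nta$ to the integers. The fractional parts of $nta$ are dense in $[0,1]$.
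\end{proof}

So the power of $n$ in Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:discrete} is optimal. The next result shows that the factor in \eqref{eq:finite} is forced by the conclusion of Theorem~\ref{thm:main}(i).

\begin{theorem}\label{thm:sharp}
Fix $m,t\ge2$. Suppose that a scheme satisfies $n\var(L_{n,t})\to0$ for every problem obeying Assumption~\ref{as:lip}. Then for every $\epsilon>0$ there is a problem obeying Assumptions~\ref{as:lip} and~\ref{as:growth}, with $v_n$ monotonic for all $n$, such that
\[
\limsup_{n\to\infty}\frac{\var(L_{n,t})}{\var(L_{n,t}^{ILH})}\ge\frac t{t-1}-\epsilon .
\]
\end{theorem}

\begin{proof}
Let $f_j(\xi)=2\cos(2\pi\xi^1)\cos(2\pi j\xi^2)$, $j=1,\dots,K$. These functions are orthonormal, with zero means and zero main effects. Put $Y_{n,r}=\sqrt n\,(P_{D_r}f_1,\dots,P_{D_r}f_K)^T$. By \eqref{eq:tail}, each moment of $Y_{n,r}$ is bounded in $n$. Along a subsequence, $(Y_{n,1},\dots,Y_{n,t})$ therefore converges in distribution, together with all moments, to some $(Y_1,\dots,Y_t)$. Each $Y_r$ is standard normal, by Owen's central limit theorem and the Cram\'er--Wold device. The hypothesis, applied to $G=f_j$ with $X$ a single point, gives $\sum_rY_r=0$.

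Hence $\Sigma=t^{-1}\sum_rY_rY_r^T$ has mean $\mathrm{Id}$ and rank at most $t-1$. In particular, $\tr\Sigma^2\ge(\tr\Sigma)^2/(t-1)$ and $\E(\tr\Sigma)^2\ge K^2$. If $\theta$ is uniform on the unit sphere of $\R^K$ and independent of $\Sigma$, then
\[
\E(\theta^T\Sigma\theta)^2=\frac{\E[(\tr\Sigma)^2+2\tr\Sigma^2]}{K(K+2)}\ge\frac{t+1}{t-1}\cdot\frac K{K+2}.
\]
So there is a fixed unit vector $\theta$ with
\begin{equation}\label{eq:direction}
\var(\theta^T\Sigma\theta)\ge\frac{t+1}{t-1}\cdot\frac K{K+2}-1 .
\end{equation}

Put $f=\sum_j\theta_jf_j$, so that $|f|\le2\sqrt K$. Take $X=[-2\sqrt K,2\sqrt K]$ and
\[
G(x,\xi)=x^2-2xf(\xi)+M(\xi^1+\xi^2).
\]
Choose the constant $M$ so large that $G$ is nondecreasing in each coordinate of $\xi$ for all $x\in X$. Then $v_n$ is monotonic. Since $g(x)=x^2+M$, both assumptions hold. We have
\[
v_n(D)=-(P_Df)^2+MP_D(\xi^1+\xi^2),
\]
and the last term has variance $M^2/(6n^3)$. Consequently $n^2\var(L_{n,t})\to\var(\theta^T\Sigma\theta)$ along the subsequence, while $n^2\var(L_{n,t}^{ILH})\to2/t$. The right side of \eqref{eq:direction} tends to $2/(t-1)$ as $K\to\infty$, so a large $K$ gives the claim.
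\end{proof}

\subsection{A Stratified Variant}

Theorem~\ref{thm:sharp} concerns a fixed number of batches. If $t$ also grows, the factor can be avoided by applying ordinary stratified sampling to the Gaussian input.

Fix step functions $f_1,f_2,\dots$ that are dense in $L^2$. Let $\alpha_1,\alpha_2,\dots$ be their vectors from Lemma~\ref{lm:linear} for the dyadic feature map; these depend on $n$. For each $K$, fix a Borel map $\zeta_K:[0,1)\to\R^K$ that carries the uniform distribution to the standard normal distribution. Let $e(K,t)$ be the $L^2$ distance between $\zeta_K$ and its averages over $t$ equal subintervals. Since $e(K,t)\to0$ for fixed $K$, we can choose $K=K(t)\to\infty$ with $e(K(t),t)\to0$. Let $Q$ be a matrix with $K$ columns whose nonzero columns form an orthonormal basis of the span of $\alpha_1,\dots,\alpha_K$.

The \emph{stratified Latin hypercube} (STLH) scheme runs Steps~3 and~4 of Algorithm~\ref{alg} with independent offsets and with
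\[
W_r=Q\,\zeta_K\big((\pi(r)-1+U_r)/t\big)+(\mathrm{Id}-QQ^T)N_r .
\]
Here $\pi$ is a uniform permutation of $Z_t$, the $U_r$ are $U[0,1)$, the $N_r$ are standard normal, and all are independent. Each $W_r$ is standard normal, so each batch is an ordinary Latin hypercube design and Lemma~\ref{lm:linear} still applies.

\begin{theorem}\label{thm:strat}
For all $n,t\ge2$ and every $v_n$ with $\E[v_n(D)^2]<\infty$,
\[
\var(L_{n,t}^{STLH})\le\var(L_{n,t}^{ILH}).
\]
Under Assumption~\ref{as:lip}, $nt\var(L_{n,t}^{STLH})\to0$ as $\min(n,t)\to\infty$.
\end{theorem}

\begin{proof}
Given $\pi$, the batches are independent, and $\E[L_{n,t}^{STLH}\mid\pi]=\E v_n(D)$. Hence
\[
t\var(L_{n,t}^{STLH})=\E\var[v_n(D_1)\mid\pi(1)]\le\var v_n(D),
\]
which is the first claim. Fix $i$ and take $t$ so large that $K\ge i$. Then $\langle\alpha_i,W_1\rangle$ is the inner product of $Q^T\alpha_i$ with the value of $\zeta_K$ in batch $1$. The triangle inequality gives
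\[
\sqrt t\,\sd(L_{n,t}^{STLH})\le\sd\left[v_n(D_1)-\langle\alpha_i,W_1\rangle/n\right]+|\alpha_i|\,e(K,t)/n .
\]
As shown in the proof of Theorem~\ref{thm:oracle}, the error in Lemma~\ref{lm:linear} for $f_i$ is bounded by a multiple of a power of $\log n$. Together with \eqref{eq:known}, this gives $|\alpha_i|=\|\langle\alpha_i,W_1\rangle\|_2=O(\sqrt n)$. With Lemma~\ref{lm:remainder}, it also bounds the first term by $\|f^*-f_i\|_2/\sqrt{n-1}+o(n^{-1/2})$. Thus $\limsup\sqrt{nt}\,\sd(L_{n,t}^{STLH})\le\|f^*-f_i\|_2$, which can be made arbitrarily small.
\end{proof}

\subsection{Practical Considerations}

The dimension of \eqref{eq:dyadic} is exponential in $m$, but Algorithm~\ref{alg} needs only inner products. Indeed, $O_s^TW=((\Gamma_s^T\Gamma_s)^{1/2})^\dagger\Gamma_s^TW$, and $O_s^TO_s$ is the projection onto the range of $\Gamma_s^T\Gamma_s$. Given the past, the vectors $\Gamma_s^TW_{r,a,s}$ of the $t$ batches are jointly normal. Their covariance is determined by the $c_{sj}$ and by inner products among the $\beta_j$ of all batches. For the dyadic map, inner products of averages over boxes factor over the $m$ coordinates. An ASLH design can therefore be sampled with polynomially many arithmetic operations, normal draws, and decompositions of matrices of order at most $nt$.

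This cost is much higher than that of SLH, although no SAA problem has to be solved to generate the design. The bound in Theorem~\ref{thm:main}(ii) improves on the order $1/(nt)$ only when $n$ is large compared with $m^{\nu+1}\lambda^{2\nu+3}$. We have not carried out computational experiments. A standard error can be estimated from independent replications of the whole design, and each replication needs only two batches.

\section{Conclusions and Future Work}\label{sec:end}

Dependence between ordinary Latin hypercube batches can remove interactions of every order from the leading variance term of the SAA lower bound estimator. This requires neither monotonicity nor a growing number of batches. The worst-case price is the factor $t/(t-1)$, and no scheme with the same gain has a smaller one.

Several questions remain. We do not know whether the logarithms in Corollary~\ref{cor:discrete} can be removed. Nor do we know whether its factor $t^{-1}$ can be replaced by $t^{-2}$ while \eqref{eq:finite} is retained; \citet{Chen2014} obtain that factor for additive problems. With several optimal solutions, Theorem~\ref{thm:finite} still applies, but $v_n$ is in general nonlinear at first order and we prove no improvement in rate. Finally, a cheaper way to generate the signs in Algorithm~\ref{alg} would be needed for large applications.

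\end{document}
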